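# What a Random Seed Is Worth in Asymmetric LoRA: Concentration Fails at Fixed Rank, and Holds Across Ranks Only for Gaussian Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Low-Rank Adaptation (LoRA) draws one factor of each adapter at random and freezes it. Kratsios, Cheng, Lucchi and Sáez de Ocáriz Borde asked how quickly the generalization gap of one such run concentrates around its mean. They bounded the gap by $\tilde{\mathcal O}(\sqrt{rW/N})$ at rank $r$, width $W$, sample size $N$ and fixed depth. We determine how far that answer can be improved. First, the gap need not concentrate: for a fixed network and task, its deviation from its mean matches their bound up to logarithms. Second, for Gaussian factors it does concentrate when measured in units of rank. On every network, a change of seed is worth $\mathcal O(\sqrt r)$ ranks, and this order is attained. Third, this property characterizes the Gaussian. For every other centred law of finite variance, including uniform and random-sign initialization, there are networks on which a seed is worth $\Theta(r)$ ranks, the most that is possible.

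## 1 Introduction

Large pre-trained models are commonly specialized by training a small adapter. Often only one training run is affordable, so a useful guarantee has to describe the random choices made in that run.

**Low-Rank Adaptation.** LoRA [10] adds a product $BA$ of inner dimension $r$ to each pre-trained weight matrix. Its asymmetric variant [21] samples one factor and trains only the other. We call the collection of sampled factors the *seed*. The seed determines the hypothesis class, so training cannot undo it.

**Open Theoretical Questions.** The first question posed by Kratsios et al. [12] is how fast the generalization gap concentrates around its mean. Their Theorem 1 bounds the gap with high probability, and hence also bounds its fluctuations. One could hope for much more, because the fluctuation caused by the training sample is only $\mathcal O(N^{-1/2})$, whatever the size of the model.

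$$\textit{Are the fluctuations caused by the seed smaller than the gap itself?}\tag{Q1}$$

Extra rank enlarges the class and can compensate for an unlucky seed. This gives a second scale on which to measure fluctuations.

$$\textit{How many ranks is a seed worth, and does this depend on its law?}\tag{Q2}$$

**Contributions.** We answer both questions for the class of [12], including its entrywise bound on the trainable factor.

- The answer to (Q1) is no (Theorem 1). On one fixed network and task, about half of the seeds give a gap of exactly zero. The other half give a gap of order $\min\{1,\sqrt{rW/N}\}$.
- For Gaussian seeds, the answer to (Q2) is $\Theta(\sqrt r)$ in the worst case (Theorems 1 and 2). The upper bound does not depend on the width, depth, weights, loss or data.
- For every other centred law of finite variance, it is $\Theta(r)$ in the worst case (Theorem 3). Multiplying the rank by $K$ can then be no better than trying $K$ seeds.

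**Technical Contributions.** An entrywise bound makes the class depend on the zonotope generated by the frozen columns, so rotating those columns changes the class. Our upper bound therefore builds a good seed one column at a time, from disjoint blocks of a slightly larger seed. For the lower bound, we make the pre-trained network perform independent component analysis on its own adapter. It accepts the adapter's output only if that output is close to a single frozen column. A quantitative form of Pólya's theorem [17] provides this test for every non-Gaussian law.

## 2 Related Works

**Generalization of LoRA.** Zhu et al. [21] bound the expected gap of quantized adapters. Kratsios et al. [12] give the uniform upper bound above and state a lower bound of $1/N$ on the gap. More recently, [2] obtains an excess-risk rate of $\tilde\Theta(rd/N)$ for one adapted $d\times d$ matrix with both factors trained. These results do not measure the variation between seeds.

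**Thresholds in the Dimension.** Larsen et al. [13] observe a sharp transition when networks are trained in random subspaces, and analyse it with Gordon's escape theorem. For the event that a random subspace meets a *convex* cone, a sharp transition is proved in [1] and applied to training in [5]. Such convex transitions are universal over broad families of entry distributions [16]. Over finite fields, every monotone property of subspaces has a sharp threshold [18].

For arbitrary monotone properties of the LoRA class, the best earlier bound we know is the window $\mathcal O(r)$ given by the Bollobás–Thomason argument [3]. We reduce it to $\mathcal O(\sqrt r)$ for Gaussian seeds and show that it is exact for all other laws considered. Thus the universality seen in the convex case fails here.

**Origins of the Tools.** Our tensorization follows Marton [14] and Maurey [15], and its resampling step resembles the online tampering of [7]. Lemma 3 is an auxiliary estimate related to subspace sampling [11]. We prove it by a maximum principle in the style of Borell [4], and claim no priority for it. The identifiability of non-Gaussian components is the basis of independent component analysis [6], where characteristic functions are an established tool [20]. For random signs, Odlyzko [9] showed that a random span typically contains no further sign vectors.

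## 3 Main Statistical Guarantees

**Setup.** As in [12], an adapted network acts on $x^{(1)}=x\in[0,1]^d$ by
$$x^{(t+1)}=\sigma\big((W^{(t)}+B^{(t)}A^{(t)})x^{(t)}+b^{(t)}\big),\qquad t=1,\dots,T,$$
$$f(x)=(W^{(T+1)}+B^{(T+1)}A^{(T+1)})x^{(T+1)}+b^{(T+1)}\in\mathbb R^D .$$
The hidden layers have width $W$, and $\sigma$ is the ReLU. Each $B^{(t)}$ has $r$ columns and is frozen. The class $\mathcal F_r$ consists of all such $f$ with $|A^{(t)}_{ij}|\le M$.

Fix a continuous loss with values in $[0,1]$, and $N$ i.i.d. samples independent of the seed. With $\mathcal R$ and $\mathcal R^N$ the true and empirical risks, put
$$\mathbf G_r=\sup_{f\in\mathcal F_r}|\mathcal R(f)-\mathcal R^N(f)|,\qquad \bar{\mathbf G}_r=\mathbb E[\mathbf G_r\mid\text{seed}].$$

**Setting 1.** The entries of the seed are independent copies of a centred random variable $\xi$ of variance $\nu^2\in(0,\infty)$. We take $M=1$, which amounts to replacing $\xi$ by $M\xi$. Constants $c,C$, implied constants, and the meaning of "large $W$" depend only on the law of $\xi$.

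A property of LoRA classes is *increasing* if it is preserved when the class grows. We require it to hold on a Borel set of seeds at each rank, and write $\mu_r$ for the probability that $\mathcal F_r$ has it. Examples are "$\bar{\mathbf G}_r>u$" and "some adapter has risk below $u$".

All our examples have the following form.

**Definition 1 (Switching Instance).** A *switching instance of base rank $r_0$* consists of:

- a pre-trained network with $T=5$, $d=W$, $D=1$ and parameters bounded by $W^C$;
- the loss $\min\{1,|\hat y-y|\}$;
- the data distribution $\mathrm{Unif}(\mathcal X)\otimes\delta_0$, where $\mathcal X\subset\{0,1\}^W$ and $|\mathcal X|\ge r_0W/6$.

None of these depends on $r$, $N$ or the seed. A seed is *closed* if $\mathcal F_r=\{0\}$. It is *open* if, for every $\mathcal S\subset\mathcal X$, some $f\in\mathcal F_r$ is at least $1$ on $\mathcal S$ and vanishes on $\mathcal X\setminus\mathcal S$.

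A closed seed gives $\mathbf G_r=0$. An open seed gives $\mathbf G_r=\mathbf{TV}$, the total variation distance between the empirical and true distributions. No class can have a larger gap. We check in Appendix A that
$$\mathbb E\,\mathbf{TV}\ge\tfrac1{20}\min\{1,\sqrt{r_0W/N}\}.\tag{1}$$

### 3.1 Lower Bound on the Fluctuations at a Fixed Rank

**Theorem 1 (No Concentration Around the Mean).** *Let $\xi$ be Gaussian, $W$ large and $1\le r_0<W$. Let $\tau$ be the median of $|\xi_1|+\dots+|\xi_{r_0}|$. There is a switching instance of base rank $r_0$ such that, for all $r_0/2\le r<W$, the seed is open with probability*
$$\mathbb P\big(|\xi_1|+\dots+|\xi_r|\ge\tau\big)+\mathcal O(1/W),$$
*and is neither open nor closed with probability $\mathcal O(1/W)$. In particular, at $r=r_0$ and for every $N$,*
$$\mathbb P\Big(|\mathbf G_r-\mathbb E\mathbf G_r|\ge\tfrac1{60}\min\{1,\sqrt{rW/N}\}\Big)\ge\tfrac12-\mathcal O(1/W).\tag{2}$$

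On this network the upper bound of [12] is $\tilde{\mathcal O}(\sqrt{rW/N})$. Subtracting the mean can therefore improve it by at most logarithmic factors.

### 3.2 Upper Bound Across Ranks for Gaussian Factors

**Theorem 2 (A Gaussian Seed Is Worth $\mathcal O(\sqrt r)$ Ranks).** *Let $\xi$ be Gaussian. For every pre-trained network, every increasing property and all $s>r\ge1$,*
$$\mu_r(1-\mu_s)\le\exp\Big(-c_0\frac{(s-r)^2}{s}\Big),\qquad c_0=\frac1{12288}.$$

The scale $\sqrt r$ and the Gaussian tail are both attained. In Theorem 1, take $r=r_0+\lfloor t\sqrt{(\pi/2-1)r_0}\rfloor$ and let $r_0\to\infty$ with $W>2r_0$. By the central limit theorem, the probability of an open seed tends to the standard normal distribution function at $t$.

Theorem 2 gives a valid form of the concentration sought in [12].

**Corollary 1 (One Run Lies Between Two Nearby Means).** *Let $\xi$ be Gaussian and $0<\delta<1$. Let the integer $k\geq 1$ satisfy $c_0k^2\ge(r+k)\log(4N/\delta)$. With probability at least $1-\delta$,*
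$$\mathbb E\mathbf G_{r-k}-\Delta\le\mathbf G_r\le\mathbb E\mathbf G_{r+k}+\Delta,\qquad \Delta=\frac1N+\sqrt{\frac{\log(4/\delta)}{2N}},$$
*where $\mathbb E\mathbf G_j$ is read as $0$ for $j\le0$.*

Here $k=\tilde{\mathcal O}(\sqrt r)$ suffices, and neither $k$ nor $\Delta$ involves the size of the network.

### 3.3 Matching Bounds for All Non-Gaussian Factors

For any law of $\xi$, every increasing property obeys the Bollobás–Thomason-type bound
$$1-\mu_s\le(1-\mu_r)^{s/r},\qquad s\ge r,\tag{3}$$
whose short proof is recalled in Appendix C. Equality holds when $1-\mu_r=(1-p)^r$. Every non-Gaussian law realizes this extreme case, up to vanishing errors.

**Theorem 3 (A Non-Gaussian Seed Can Be Worth $\Theta(r)$ Ranks).** *Let $\xi$ be non-Gaussian, $W$ large, $r_0\ge2$ and $1/W\le p<1$.*

*(a) If $r_0\le W^{1/30}$, there is a switching instance of base rank $r_0$ such that, for all $r_0\le r\le W^{1/30}$,*
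$$|\mathbb P(\text{closed})-(1-p)^r|+|\mathbb P(\text{open})-1+(1-p)^r|\le C\big(e^{-cr_0}+W^{-1/30}\big).$$

*(b) If $\xi$ is uniform on $\{-1,1\}$ and $p$ is a power of $1/2$, the same holds throughout $r_0\le r\le cW$, with error $Ce^{-cr_0}$.*

**Corollary 2 (Characterization of the Gaussian).** *Fix $\varepsilon>0$. In Setting 1,*
$$\lim_{r\to\infty}\ \sup\ \mu_r\big(1-\mu_{\lceil(1+\varepsilon)r\rceil}\big)=0$$
*if and only if $\xi$ is Gaussian. The supremum is over all pre-trained networks and increasing properties.*

*Proof.* One direction is Theorem 2. For the other, apply Theorem 3(a) with $r_0=r$, $p=1/r$ and $W$ large enough, to the property that $\bar{\mathbf G}$ is positive. The product tends to $(1-e^{-1})e^{-1-\varepsilon}$. ∎

**Remark 1 (Freezing $A$ Instead).** The proof of Theorem 2 uses only inclusions between sets of weight updates. It therefore applies to any architecture and, after transposition, to frozen $A$. Corollary 2 also holds for frozen $A$. Take the linear model $f(x)=BAx$ with $D=1$, and the property that $V(f(e_1),\dots,f(e_m))=0$ for some $f$, where $V$ is the tester (6) below. The switching instances themselves are constructed only for frozen $B$, the convention of [12].

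### 3.4 Implications for LoRA End-Users

Suppose that trying $K$ seeds at rank $r$ finds, with probability at least $1/2$, a class able to reach a target loss. Then $\mu_r\ge1/(2K)$. With Gaussian factors, one seed of rank $r+\mathcal O(\sqrt{r\log 2K}+\log 2K)$ succeeds with probability $0.99$. With any other law, matching the success probability of the $K$ seeds can require rank $(1-o(1))Kr$. To see this, change the labels in Theorem 3 from $0$ to $1$ and use the loss $\min\{1,\sigma(y-\hat y)\}$.

These are worst-case statements about hypothesis classes. They do not predict what a particular optimizer does on a naturally trained model.

## 4 Explanation via Proof Strategy

**Step 1 – A Network Can Inspect Its Own Adapter.** A *tester* is a ReLU network $V:\mathbb R^m\to[0,\infty)$ with two hidden layers, at most $W-1$ units in each layer including the input, and parameters bounded by $W^4$. Call a seed *$\kappa$-regular* if its entries are at most $W^2$ in absolute value and the first $\kappa$ rows of $B^{(1)}$ have $\kappa$-th singular value at least $W^{-3}$.

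**Lemma 1 (Switch).** *Let $W$ be large, $V$ a tester and $r_0/3\le\kappa\le W/2$. There is a switching instance of base rank $r_0$ with the following property. For $r<W$, let $\bar B$ be the first $m$ rows of $B^{(2)}$, and put*
$$v=\min_{a\in[-1,1]^r}V(\bar Ba).$$
*A $\kappa$-regular seed is open if $v=0$ and closed if $v\ge1$.*

**Step 2 – Non-Gaussian Columns Can Be Recognized.** Let $\varphi$ and $\varphi_a$ be the characteristic functions of $\xi$ and of $\xi_a=\sum_ia_i\xi_i$. The coordinates of $\bar Ba$ are samples of $\xi_a$, so a tester can estimate $\varphi_a$.

**Lemma 2 (Two-Frequency Pólya Theorem).** *Let $\xi$ be non-Gaussian. There are $t_*,\eta_0,C>0$ such that the following holds for all $r$, all $a\in[-1,1]^r$ and all $\eta\le\eta_0$. If $|\varphi_a(t)-\varphi(t)|\le\eta$ for $t\in\{t_*/2,t_*\}$, then $\|a\mp e_i\|_2^2\le C\eta$ for some $i$ and some sign.*

The tester can thus force the adapter to pick a single column, and then check whether that column has a feature of probability $p$.

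**Step 3 – Gaussian Columns Can Be Manufactured.** Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^m$. A *unit combination* is a sum $\sum_iu_ig_i$ with $\|u\|_2=1$. Such combinations reach a set of measure $\alpha$ after about $\log(1/\alpha)$ columns.

**Lemma 3 (Search).** *Let $O\subset\mathbb R^m$ be open, with Gaussian measure $\alpha>0$. Let $J$ be the least $j$ for which a unit combination of $g_1,\dots,g_j$ lies in $O$. Then $\mathbb P(J>x)\le2e^{-x/16}/\alpha$ for all $x\ge0$.*

**Step 4 – Few Columns Need Replacing.** The exponent in the next estimate is quadratic in $\lambda$, which produces the scale $\sqrt r$.

**Lemma 4 (Keep or Replace).** *Let $0<\lambda\le1/4$. Let $f:\mathbb R^m\to(0,\infty)$ be continuous, bounded, and bounded away from zero. There are a stopping time $1+L$ and a unit combination $X$ of $g_1,\dots,g_{1+L}$, determined by those vectors, such that*
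$$\mathbb E\big[e^{\lambda L/16}/f(X)\big]\le e^{12\lambda^2}/\mathbb Ef(g_1).$$

## 5 Conclusion

The bound of [12] cannot be strengthened to concentration at a fixed rank. For Gaussian factors it can be supplemented by concentration across ranks, at the optimal scale $\sqrt r$, and no other centred law of finite variance allows this. We have not optimized $c_0$ or the exponent $1/30$. Random signs already fail at width proportional to the rank, while the corresponding width for uniform initialization remains open.

## References

1. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
2. Arunan J. Tight sample complexity for low-rank adaptation: matching bounds and rank selection. arXiv:2607.27680.
3. B. Bollobás, A. Thomason. Threshold functions. *Combinatorica*, 1987.
4. C. Borell. The Ehrhard inequality. *C. R. Math.*, 2003.
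5. A. Cheng, A. Eslamian, J. Cheng, M. Zargham, Q. Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597.
6. P. Comon. Independent component analysis, a new concept? *Signal Process.*, 1994.
7. O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.
8. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
9. A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 1988.
10. E. Hu et al. LoRA: low-rank adaptation of large language models. *ICLR*, 2022.
11. B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
12. A. Kratsios, T. S. Cheng, A. Lucchi, H. Sáez de Ocáriz Borde. Sharp generalization bounds for foundation models with asymmetric randomized low-rank adapters. arXiv:2506.14530.
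13. B. Larsen, S. Fort, N. Becker, S. Ganguli. How many degrees of freedom do we need to train deep networks: a loss landscape perspective. *ICLR*, 2022.
14. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
15. B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.
16. S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference*, 2018.
17. G. Pólya. Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Math. Z.*, 1923.
18. B. Rossman. Thresholds in the lattice of subspaces of $(\mathbb F_q)^n$. arXiv:1910.00656.
19. K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. *Israel J. Math.*, 2016.
20. A. Yeredor. Blind source separation via the second characteristic function. *Signal Process.*, 2000.
21. J. Zhu et al. Asymmetry in low-rank adapters of foundation models. *ICML*, 2024.

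## A Proof of Theorem 1

### A.1 Proof of (1)

Let $n=|\mathcal X|$, and let $Z$ be a centred $\mathrm{Bin}(N,1/n)$ variable. Its variance $w$ is at least $N/(2n)$, and $\mathbb EZ^4\le3w^2+w$. By Hölder's inequality,
$$\mathbb E|Z|\ge w^{3/2}(\mathbb EZ^4)^{-1/2}\ge\tfrac12\min\{w,\sqrt w\}.$$
Hence $\mathbb E\mathbf{TV}=\frac n{2N}\mathbb E|Z|\ge\frac18\min\{1,\sqrt{n/N}\}$. Now use $n\ge r_0W/6$. ∎

### A.2 Proof of Lemma 1

Put $\mathcal X=\{e_i+e_j:i\le\kappa<j\le W\}$, so that $|\mathcal X|\ge\kappa W/2\ge r_0W/6$. Let $\Lambda=W^K$ for a large absolute constant $K$. The notation $\mathcal O^*$ hides factors $W^C$, with $C$ absolute and independent of $K$.

For a regular seed, every admissible adapter satisfies
$$\|B^{(t)}A^{(t)}x\|_\infty\le W^4\|x\|_\infty .$$
The estimates in Steps 1–3 are uniform over admissible adapters and inputs in $[0,1]^W$. Pre-trained parameters that we do not specify are zero.

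**Step 1 – Storage.** In layer 1, unit $i\le\kappa$ has pre-trained pre-activation $\Lambda(x_i-1)$, and unit $W$ has bias $\Lambda$. Then
$$x^{(2)}=\Lambda e_W+\mathcal O^*(1),\qquad 0\le\Sigma:=\sum_{i\le\kappa}x^{(2)}_i=\mathcal O^*(1).$$

**Step 2 – Reading the Adapter.** Let $a$ be the last column of $A^{(2)}$. The second adapter outputs $\Lambda B^{(2)}a+\mathcal O^*(1)$, and $\|B^{(2)}a\|_\infty\le W^3$.

In layer 2, give each unit $j\le m$ the bias $\Lambda W^4$. Give unit $W$ the pre-trained pre-activation $\Lambda(W^9\Sigma-W^4)$. The vector $u=x^{(3)}/\Lambda$ is then $\mathcal O^*(1)$, and
$$u_j=W^4+(\bar Ba)_j+\mathcal O^*(1/\Lambda)\qquad(j\le m).$$
Also $u_W\ge0$ always, $u_W=0$ if $\Sigma=0$, and $u_W\ge1$ if $\Sigma=W^{-4}$.

**Step 3 – Running the Tester.** First consider three ideal layers, numbered $3,4,5$, which act on $u$ without adapters. Layers 3 and 4 compute the hidden layers of $V(u_1-W^4,\dots,u_m-W^4)$ and copy $u_W$. In layer 5, unit 1 has pre-activation $\frac12-V-u_W$, and all other units have pre-activation $-1$. All ideal parameters are $\mathcal O^*(1)$.

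To obtain pre-trained layer $t\in\{3,4,5\}$, multiply the ideal weights by $\Lambda$ and the ideal biases by $\Lambda^{t-1}$. By homogeneity, $x^{(t+1)}/\Lambda^{t-1}$ follows the ideal recursion with weights perturbed by $B^{(t)}A^{(t)}/\Lambda$. The pre-activations of layer 5, divided by $\Lambda^4$, are therefore
$$\big(\tfrac12-V(\bar Ba)-u_W,\,-1,\dots,-1\big)+\mathcal O^*(1/\Lambda).\tag{4}$$
Choose $K$ so that the error is below $1/4$. The pre-trained output layer returns $x^{(6)}_1$.

**Step 4 – The Two Cases.** If $v\ge1$, every entry of (4) is negative. Then $x^{(6)}=0$, so $f=0$ for every choice of adapters.

If $v=0$, choose $a$ with $V(\bar Ba)=0$ and set $A^{(6)}=0$. Given $\mathcal S\subset\mathcal X$, put $\epsilon_{ij}=0$ if $e_i+e_j\in\mathcal S$, and $\epsilon_{ij}=1$ otherwise. Let the first $\kappa$ columns of $A^{(1)}$ vanish. For $j>\kappa$, let column $j$ be the least-norm solution $a_j$ of
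$$(B^{(1)}a_j)_i=W^{-4}\epsilon_{ij}\qquad(i\le\kappa).$$
Regularity gives $\|a_j\|_2\le W^{-1}\sqrt\kappa\le1$, so this choice is admissible.

On input $e_i+e_j$, all storage units other than $i$ are inactive, so $\Sigma=W^{-4}\epsilon_{ij}$. By Step 2 and (4), $f\ge\Lambda^4/4\ge1$ on $\mathcal S$ and $f=0$ on $\mathcal X\setminus\mathcal S$. ∎

### A.3 Putting It Together

Take $\kappa=\lceil r_0/2\rceil\le r$, $m=1$ and $V(z)=\sigma(\sigma(W(\tau-z)))$. If $\beta$ is the first row of $B^{(2)}$, then $v=\sigma(W(\tau-\|\beta\|_1))$. The density of $\|\beta\|_1$ is at most $1/\nu$, so $\mathbb P(0<v<1)=\mathcal O(1/W)$.

It remains to check regularity. By Chebyshev's inequality, some entry of the seed exceeds $W^2$ in absolute value with probability $\mathcal O(W^{-2})$. The least singular value of the $\kappa\times\kappa$ corner of $B^{(1)}$ is at least $\kappa^{-1/2}$ times the least distance from one of its rows to the span of the others. Each such distance has the law of $|\xi|$. The singular value condition therefore fails with probability $\mathcal O(\kappa^{3/2}W^{-3})$.

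Lemma 1 now gives the first assertion. At $r=r_0$, open and closed seeds each have probability $\frac12+\mathcal O(1/W)$. Thus $\mathbb E\mathbf G_r\ge\frac13\mathbb E\mathbf{TV}$, while $\mathbf G_r=0$ on closed seeds. Together with (1), this proves (2). ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 3

For an integer $j\ge0$, define $H$ by $H^3=\frac12e^{3j/16}$. It suffices to prove $\mathbb P(J>j)\le1/(H\alpha)$, because $2^{1/3}e^{1/16}<2$. We may assume $H>1$.

Let $f:\mathbb R^m\to[\eta,1]$ be continuous, with $\eta>0$. For $Y\in\mathbb R^{m\times j}$ and $u\in S^{j-1}$, put
$$f_u(t,Y)=\mathbb Ef(Yu+\sqrt t\,g_1).$$
With $\mathcal L=\frac12\Delta_Y-\partial_t$, we have $\mathcal Lf_u=0$ for $t>0$. Writing $\mathbb E_u$ for the uniform average over the sphere, define
$$F=(\mathbb E_uf_u^3)^{1/3},\qquad \chi(x)=\frac{Hx}{1+Hx},\qquad w=\max\Big\{\max_uf_u,\ \chi(F)\Big\}.$$
The function $w$ is bounded and continuous. Below, $|\cdot|$ is the Frobenius norm.

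**Step 1 – A Subsolution.** We claim that at each point with $t>0$, some smooth $\tilde w\le w$ satisfies $\tilde w=w$ and $\mathcal L\tilde w\ge0$ at that point. If $w=f_u$ there for some $u$, take $\tilde w=f_u$.

Otherwise $\max_uf_u\le\chi(F)\le HF$ at that point, so the probability density $\rho=f_u^3/F^3$ is at most $H^3$. Let $e$ be a unit vector. Jensen's inequality, applied to the squared radius of a standard Gaussian vector in $\mathbb R^j$, gives
$$\mathbb E_ue^{(3j/8)\langle e,u\rangle^2}\le(1-3/4)^{-1/2}=2.$$
A second use of Jensen's inequality yields $\frac{3j}8\mathbb E_\rho\langle e,u\rangle^2\le\log(2H^3)=\frac{3j}{16}$. Hence $\mathbb E_\rho uu^\top\preceq\frac12I$.

The gradient $\nabla\log f_u$ has the form $z_uu^\top$ with $z_u\in\mathbb R^m$. Put $Z=\nabla\log F=\mathbb E_\rho z_uu^\top$. By Cauchy–Schwarz,
$$|Z|^2=\mathbb E_\rho\langle Zu,z_u\rangle\le\big(\tfrac12|Z|^2\big)^{1/2}\big(\mathbb E_\rho|z_u|^2\big)^{1/2},$$
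so $\mathbb E_\rho|z_u|^2\ge2|Z|^2$. Applying $\mathcal L$ to $F^3=\mathbb E_uf_u^3$ now gives
$$\mathcal LF=F\big(\mathbb E_\rho|z_u|^2-|Z|^2\big)\ge|\nabla F|^2/F.$$
Consequently
$$\mathcal L\chi(F)\ge\chi'(F)|\nabla F|^2\Big(\frac1F-\frac H{1+HF}\Big)\ge0,$$
and $\tilde w=\chi(F)$ proves the claim.

**Step 2 – Comparison.** Let $G=(g_1,\dots,g_j)$ and $\bar w(t,Y)=\mathbb Ew(0,Y+\sqrt t\,G)$. Suppose that $w(1,0)>\bar w(1,0)$. For small $\epsilon>0$, the function
$$w-\bar w-\epsilon\big(|Y|^2+(mj+1)t\big)$$
then has a positive maximum on $[0,1]\times\mathbb R^{m\times j}$, attained at a point with $t>0$. That point remains a maximum after $w$ is replaced by $\tilde w$. So $\mathcal L$ of the resulting function is at most $0$ there, whereas Step 1 shows that it is at least $\epsilon$. This contradiction proves
$$\chi(\mathbb Ef(g_1))\le w(1,0)\le\mathbb Ew(0,G).$$

Take $f=\max\{\eta,\min\{1,\operatorname{dist}(\cdot,O^c)/\eta\}\}$. On $\{J>j\}$ we have $w(0,G)\le H\eta$, and $w\le1$ always. Letting $\eta\to0$ gives $\mathbb P(J\le j)\ge\chi(\alpha)$. Thus $\mathbb P(J>j)\le1/(1+H\alpha)$. ∎

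### B.2 Proof of Lemma 4

Let $\mathcal E$ be a standard exponential variable. By Lemma 3, $J/16$ is stochastically dominated by $\log(2/\alpha)+\mathcal E$. Hence $\mathbb Ee^{\lambda J/16}\le(2/\alpha)^\lambda/(1-\lambda)$.

Put
$$\alpha(y)=\mathbb P(f(g_1)>y),\qquad y_*=\sup_{y>0}y\,\alpha(y)^\lambda,\qquad y_0=e^{-2\lambda}y_*.$$
Choose a rational $y$ with $y\,\alpha(y)^\lambda>e^{-\lambda/10}y_*$.

If $f(g_1)\ge y_0$, output $X=g_1$, with $L=0$. Otherwise, search $g_2,g_3,\dots$ for a unit combination $X$ in $\{f>y\}$, so that $L=J$. In this second case,
$$\mathbb E\big[e^{\lambda L/16}/f(X)\,\big|\,g_1\big]\le\frac{2^\lambda e^{\lambda/10}}{(1-\lambda)y_*}\le\frac1{y_0},$$
where the last step uses $\lambda\le1/4$.

Let $Z=\log(\max\{f(g_1),y_0\}/y_0)\ge0$. Combining the two cases,
$$\mathbb E\big[e^{\lambda L/16}/f(X)\big]\cdot\mathbb Ef(g_1)\le\mathbb Ee^{-Z}\,\mathbb Ee^{Z}\le(\mathbb E\cosh Z)^2.$$
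By the definition of $y_*$, we have $\mathbb P(Z>\lambda(2+x))=\alpha(y_*e^{\lambda x})\le e^{-x}$ for $x\ge0$. Therefore
$$\mathbb E\cosh Z\le\mathbb E\cosh(\lambda(2+\mathcal E))=\frac{\cosh(2\lambda)\,(1+\lambda\tanh2\lambda)}{1-\lambda^2}\le e^{6\lambda^2}.$$
This proves the lemma. ∎

Since $\{f>y\}$ is open, the coefficients of $X$ can be taken from fixed countable dense subsets of the spheres. Always taking the first admissible rational and the first admissible coefficient vector makes the rule measurable, also when $f$ depends continuously on a parameter.

### B.3 Putting It Together

**Step 1 – Admissible Changes of Seed.** Stack the matrices $B^{(t)}/\nu$ vertically. A seed of rank $s$ becomes a standard Gaussian matrix $Y=(g_1,\dots,g_s)\in\mathbb R^{m\times s}$. Write $\mathcal F(Y)$ for its class.

Let $\mathcal U$ be the compact set of $s\times r$ matrices whose columns are unit vectors with disjoint supports. For $U\in\mathcal U$ we have $\|Ua\|_\infty\le\|a\|_\infty$. Since $(BU)A=B(UA)$, it follows that $\mathcal F(YU)\subset\mathcal F(Y)$.

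**Step 2 – Tensorization.** Let $f:\mathbb R^{m\times r}\to[\eta,1]$ be continuous. Let $f_i(x_1,\dots,x_i)$ be its Gaussian average over the last $r-i$ columns. Extend $Y$ to an infinite Gaussian sequence.

For $i=1,\dots,r$, apply Lemma 4 to $f_i(X_1,\dots,X_{i-1},\cdot)$ and the unread columns, obtaining $X_i$ and $L_i$. After each stopping time, the unread columns are again i.i.d. Gaussian and independent of the past. Put $X=(X_1,\dots,X_r)$ and $L=\sum_iL_i$. Successive conditioning gives
$$\mathbb E\big[e^{\lambda L/16}/f(X)\big]\le e^{12\lambda^2r}/f_0.\tag{5}$$
If $L\le s-r$, then $X=YU$ for some $U\in\mathcal U$.

**Step 3 – From Functions to Sets.** Let $\mathcal K$ be a compact set of rank-$r$ seeds that have the property, and let $\gamma(\mathcal K)$ be its Gaussian measure. Take $f=\max\{\eta,1-\operatorname{dist}(\cdot,\mathcal K)/\eta\}$, so that $f_0\ge\gamma(\mathcal K)$. On the event
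$$E_\eta=\Big\{\min_{U\in\mathcal U}\operatorname{dist}(YU,\mathcal K)\ge\eta\Big\},$$
either $L>s-r$ or $f(X)=\eta$. For small $\eta$, Markov's inequality and (5) give
$$\gamma(\mathcal K)\,\mathbb P(E_\eta)\le\exp\big(12\lambda^2s-\lambda(s-r)/16\big).$$

As $\eta\downarrow0$, the events $E_\eta$ increase to $\{YU\notin\mathcal K\text{ for all }U\in\mathcal U\}$. By Step 1, this event occurs whenever $\mathcal F(Y)$ lacks the property. Take the supremum over $\mathcal K$ by inner regularity, and set $\lambda=(s-r)/(384s)$. ∎

### B.4 Proof of Corollary 1

The property $\bar{\mathbf G}>u$ is increasing. By the assumption on $k$, both applications of Theorem 2 below have right-hand side at most $\delta/(4N)$.

For the upper tail, put $u=\mathbb E\mathbf G_{r+k}+1/N$. We may assume $u<1$. Markov's inequality gives $\mathbb P(\bar{\mathbf G}_{r+k}\le u)\ge1/N$, so Theorem 2 gives $\mathbb P(\bar{\mathbf G}_r>u)\le\delta/4$.

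For the lower tail, put $u=\mathbb E\mathbf G_{r-k}-1/N$. We may assume $u\ge0$. Since $\bar{\mathbf G}_{r-k}\le1$, we have $\mathbb P(\bar{\mathbf G}_{r-k}>u)\ge1/N$. Theorem 2 then gives $\mathbb P(\bar{\mathbf G}_r\le u)\le\delta/4$.

Finally, apply McDiarmid's inequality conditionally on the seed. It gives $|\mathbf G_r-\bar{\mathbf G}_r|\le\sqrt{\log(4/\delta)/(2N)}$ with probability at least $1-\delta/2$. ∎

## C Proof of Theorem 3

### C.1 Proof of (3)

If a rank-$s$ seed lacks the property, so does each of its $s$ cyclic intervals of $r$ columns. Each column lies in exactly $r$ of these intervals. Finner's inequality [8] states that $\mathbb E\prod_Ih_I\le\prod_I\|h_I\|_{L^r}$ when each of a family of independent variables enters exactly $r$ of the nonnegative functions $h_I$. Apply it to the $s$ indicators of failure. ∎

### C.2 Proof of Lemma 2

**Step 1 – Choosing the Frequency.** The even function $h=-\log|\varphi|$ satisfies $h(t)\sim\nu^2t^2/2$ at zero. Choose $t_0>0$ so that, on $[0,t_0]$, $h$ is Lipschitz and $\nu^2t^2/4\le h(t)\le\nu^2t^2$. The ratio $Q(t)=h(t)/h(t/2)$ extends continuously to $[0,t_0]$, with $Q(0)=4$.

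Suppose that $Q$ is constant. Then $h(t)=\lim_n4^nh(2^{-n}t)=\nu^2t^2/2$ on $[0,t_0]$. So the characteristic function $|\varphi|^2$ of $\xi_1-\xi_2$ is Gaussian near zero. This variable then has Gaussian moments and is itself Gaussian. By Cramér's decomposition theorem $\xi$ is Gaussian, a contradiction.

Hence there are a sign $\varsigma$ and an $\epsilon>0$ such that $\varsigma Q(t)-\epsilon t^2$ attains its maximum over $[0,t_0]$ at some $t_*>0$. For $|x|\le1$ this gives
$$\varsigma\big(Q(t_*)-Q(|x|t_*)\big)\ge\epsilon t_*^2(1-x^2).$$
Multiplying by $h(xt_*/2)$,
$$\varsigma\big(Q(t_*)h(xt_*/2)-h(xt_*)\big)\ge c\,x^2(1-x^2).$$

**Step 2 – Summing over Coordinates.** For small $\eta$, the hypothesis gives $\sum_ih(a_it)=h(t)+\mathcal O(\eta)$ at both frequencies. Sum the last display over $x=a_i$, and use $Q(t_*)h(t_*/2)=h(t_*)$. We obtain $\sum_ia_i^2(1-a_i^2)=\mathcal O(\eta)$. With $I=\{i:a_i^2>1/2\}$, it follows that
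$$\sum_{i\notin I}a_i^2+\sum_{i\in I}(1-|a_i|)=\mathcal O(\eta).$$
Consequently $\sum_ih(a_it_*)=|I|\,h(t_*)+\mathcal O(\eta)$. For small $\eta$ this forces $|I|=1$, and the lemma follows. ∎

### C.3 Proof of Part (a)

**Step 1 – Regularity.** Take $\kappa=\lfloor r_0/2\rfloor\geq r_0/3$. We use the following case of Tikhomirov's theorem [19]. For each non-degenerate law there are $c,C>0$ such that an $n\times\kappa$ matrix with i.i.d. entries from that law and $n\ge2\kappa$ has least singular value at least $c\sqrt n$, with probability at least $1-Ce^{-cn}$.

Apply this to the transposed $\kappa\times r_0$ corner of $B^{(1)}$, and apply Chebyshev's inequality to the entries of the seed. The seed is $\kappa$-regular with probability $1-\mathcal O(e^{-cr_0}+W^{-2})$.

**Step 2 – The Tester.** Put
$$R=\lfloor W^{1/30}\rfloor\ge r,\qquad m=R^{18},\qquad\eta=R^{-7},\qquad\delta=R^{-2}.$$
Let $\psi$ range over the four functions $\cos(t\,\cdot)$ and $\sin(t\,\cdot)$ with $t\in\{t_*/2,t_*\}$. Let $\tilde\psi$ interpolate $\psi$ linearly on the grid $R^{-4}\mathbb Z\cap[-R^4,R^4]$, and extend it continuously by constants. It is $t_*$-Lipschitz and bounded by $1$. The interpolation error and Chebyshev's inequality give
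$$|\mathbb E\tilde\psi(\xi_a)-\mathbb E\psi(\xi_a)|\le CR^{-8}+2\nu^2rR^{-8}\le C\eta\qquad(a\in[-1,1]^r).$$

The normalized column sums $S_i=m^{-1/2}\sum_{j\le m}\bar B_{ji}$ are i.i.d. with variance $\nu^2$. Let $\tau=\inf\{x:\mathbb P(|S_1|>x)\le p\}$, which is at most $\nu\sqrt W$. Define
$$V(z)=\sum_\psi\sigma\bigg(\frac1\eta\Big|\frac1m\sum_j\tilde\psi(z_j)-\mathbb E\tilde\psi(\xi)\Big|-1\bigg)+\sigma\bigg(\frac2\delta\Big(\tau-\Big|\frac1{\sqrt m}\sum_jz_j\Big|\Big)\bigg).\tag{6}$$
The first hidden layer needs $m(2R^8+1)+2<W$ units. The second needs nine, because $\sigma(|x|-1)=\sigma(x-1)+\sigma(-x-1)$. All parameters are at most $W^4$ for large $W$, so $V$ is a tester.

**Step 3 – Three Likely Events.** Each of the following fails with probability $\mathcal O(1/R)$.

1. *For all $\psi$ and all $a\in[-1,1]^r$, we have $|\frac1m\sum_j\tilde\psi((\bar Ba)_j)-\mathbb E\tilde\psi(\xi_a)|\le\eta$.* Symmetrization and contraction bound the expected supremum over $a$ by $4t_*\nu r/\sqrt m=\mathcal O(R^{-8})$. Markov's inequality then applies.
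2. *We have $\|S\|_2\le R$.* This follows from $\mathbb E\|S\|_2^2=r\nu^2$.
3. *No $|S_i|$ lies in $[\tau-\delta,\tau]$.* By the Kolmogorov–Rogozin inequality, a sum of $m$ copies of $\xi$ falls in any given unit interval with probability $\mathcal O(m^{-1/2})$. The failure probability is thus $\mathcal O(r(\delta+m^{-1/2}))$.

The same inequality bounds the atoms of $S_1$, so $\mathbb P(|S_1|>\tau)=p+\mathcal O(m^{-1/2})$.

**Step 4 – Deciding the Switch.** Assume these three events. If $|S_i|>\tau$ for some $i$, then $V(\bar Be_i)=0$, so $v=0$.

Conversely, suppose $V(\bar Ba)<1$ for some $a\in[-1,1]^r$. The first four terms of (6) and event 1 give $|\varphi_a(t)-\varphi(t)|\le C\eta$ at both frequencies. By Lemma 2, $\|a\mp e_i\|_2\le CR^{-7/2}$ for some $i$. The last term of (6) gives $|\langle S,a\rangle|>\tau-\delta/2$. By event 2,
$$|S_i|>\tau-\delta/2-CR^{-5/2}>\tau-\delta,$$
and event 3 then gives $|S_i|>\tau$.

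Thus $v=0$ if $\max_i|S_i|>\tau$, and $v\ge1$ otherwise. Since $\mathbb P(\max_i|S_i|\le\tau)=(1-p)^r+\mathcal O(1/R)$, Lemma 1 completes the proof. ∎

### C.4 Proof of Part (b)

Write $p=2^{-l}$. Take $\kappa=\lfloor r_0/2\rfloor$, $m=\lfloor W/4\rfloor>l$, and
$$V(z)=W^3\sum_{j\le m}\big||z_j|-1\big|+\sum_{j\le l}|z_{j+1}-z_j|.$$
This is a tester, with hidden layers of sizes $2m$ and $2m+2l<W$. The entries of the seed are bounded, so by [19] regularity fails with probability at most $Ce^{-cr_0}$.

Call a column of $\bar B$ *special* if its first $l+1$ entries agree. Columns are special independently with probability $p$, and a special column gives $v=0$.

For the converse, put $Z_a=\xi_a^2-1$. This is a polynomial of degree two in random signs, so Bonami's inequality gives $\mathbb EZ_a^4\le81(\mathbb EZ_a^2)^2$. If $\|Z_a\|_{L^2}>6W^{-3}$, the Paley–Zygmund inequality shows that the set
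$$\{\beta\in\{-1,1\}^r:|\langle\beta,a\rangle^2-1|>3W^{-3}\}$$
has probability at least $1/144$.

These sets are Boolean combinations of four half-spaces, so they form a class of VC dimension $\mathcal O(r)$. Let $r\le cW$ with $c$ small. By the Vapnik–Chervonenkis inequality, with probability at least $1-Ce^{-cW}$, every set in this class of probability at least $1/144$ contains a row of $\bar B$.

On that event, suppose $V(\bar Ba)<1$. Then $|(\bar Ba)_j^2-1|\le3W^{-3}$ for every $j$, so $\|Z_a\|_{L^2}\le6W^{-3}$. Expanding the square gives
$$36W^{-6}\ge\mathbb EZ_a^2\ge(\|a\|_2^2-1)^2+2\|a\|_2^2\big(\|a\|_2^2-\|a\|_\infty^2\big).$$
Hence $\|a\mp e_i\|_2=\mathcal O(W^{-3})$ for some $i$, and so $\|\bar Ba\mp\bar Be_i\|_\infty<1/4$. The second sum in $V$ is less than $1$, so column $i$ is special.

Thus $v=0$ if some column is special, and $v\ge1$ otherwise. Lemma 1 completes the proof. ∎
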